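# Quantitative Non-Geometric Convergence Bounds Beyond Independence Samplers

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Markov chain Monte Carlo algorithms often fail to be geometrically ergodic because some states reject nearly every proposal. One still needs to know how long to run them. For the independence sampler, Roberts and Rosenthal (2011, Theorem 6) answered this with a single integral. If $m(x)$ is the probability of accepting a move from $x$, and $Z$ has the target distribution $\Pi$, then

$$\|P^n(x,\cdot)-\Pi\| \;\le\; \mathbf E\big[(1-\min(m(x),m(Z)))^n\big]. \tag{1}$$

Their proof uses two special features of that algorithm: the proposals ignore the current state, and the chain is monotone.

In this paper we remove both requirements. Consider any Markov chain, reversible or not, which has stationary distribution $\Pi$ and satisfies

$$P(x,dy)\;\ge\;\min(s(x),s(y))\,\Pi(dy)\qquad\text{for all }x, \tag{2}$$

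for some function $s\ge0$. Put $m(x)=\mathbf E[\min(s(x),s(Z))]$. If $s$ is the ratio of a proposal density to the target density, then $m$ is the function in (1), and (2) says that $P$ dominates the independence sampler in the off-diagonal order of Peskun (1973) and Tierney (1998). We assume nothing more about the other moves of the chain, and we use no drift condition.

Under a condition weaker than (2), we prove a bound (Theorem 4) for every $n$ and every initial distribution $\mu$. For the independence sampler started at $x$ it is exactly (1), so the improvement lies in the class of chains covered. For every chain satisfying (2), it gives (Theorem 6)

$$\|\mu P^n-\Pi\|\;\le\;M\Big(1+\frac1n\Big)\,\mathbf E\big[(1-m(Z))^n\big]\qquad\text{whenever }\mu\le M\Pi .$$

We also show that an integral of this type can give the exact asymptotic error (Theorem 8). Here the chain must be reversible and satisfy a weighted Poincaré inequality, a polynomial-type tail condition, and a condition on how it leaves its slowest states. The distance to stationarity is then asymptotic to the stationary probability of $n$ successive rejections, from almost every state whose first accepted move has a bounded density.

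We give three examples. In the first, every chain in a large family converges within 204 iterations from a specified initial distribution, and some member needs more than 47. The second is an explicit bound for pseudo-marginal algorithms whose proposals dominate the target. The third is the pseudo-marginal random-walk algorithm with Gaussian increments and Pareto-type noise, where we find the exact leading constant, assuming that the noiseless chain has a spectral gap.

Much is known about the independence sampler itself. Liu (1996) and Smith and Tierney (1996) found its spectrum and transition probabilities, and Wang (2022) found its exact rate for bounded weights. For unbounded weights, Deligiannidis et al. (2024) proved that the coupling behind (1) is maximal and obtained polynomial bounds, while Daeijavad and Asoodeh (2026) gave bounds for starts $\mu\le M\Pi$. These results are specific to independent proposals.

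For general chains, non-geometric upper bounds come from hitting times and drift conditions (Douc et al., 2007), or from weak Poincaré inequalities (Andrieu et al., 2022). These methods give polynomial rates for the independence sampler, but do not recover (1). For lower bounds see Brown and Jones (2022), Andrieu et al. (2023) and Brešar et al. (2025). For pseudo-marginal chains, Andrieu and Vihola (2015) and Andrieu et al. (2022, 2023) bound the order of convergence; we know of no published determination of the leading constant. Theorem 8 is analogous to the sharp correlation asymptotics of operator renewal theory (Sarig, 2002; Gouëzel, 2004), though its proof uses no renewal structure.

## 2. Preliminaries.

Let $P$ be a Markov kernel on a standard Borel space $\mathcal X$, with stationary probability distribution $\Pi$. All functions are assumed measurable. For a signed measure $\sigma$, let $\|\sigma\|=\sup_A|\sigma(A)|$ and $\sigma(f)=\int f\,d\sigma$. We write $h\Pi$ for the measure with density $h$ relative to $\Pi$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\Pi)$. As in Roberts and Rosenthal (2011), the *convergence time* is the first $n$ at which the distance to $\Pi$ is below $0.01$.

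The independence sampler with target density $\pi$ and proposal density $q$, both positive, has kernel

$$P(x,dy)=\min(s(x),s(y))\,\Pi(dy)+(1-m(x))\,\delta_x(dy),\qquad s=q/\pi . \tag{3}$$

Our general hypothesis is a continuum of minorisation conditions. Let $f_t(x)\in[0,1]$ be jointly measurable in $t\in[0,1]$ and $x\in\mathcal X$, and set

$$a_t=\Pi(f_t),\qquad \nu_t=f_t\Pi/a_t .$$

When $a_t=0$, we require $f_t\equiv0$ and take $\nu_t=\Pi$. Throughout Section 3 we assume that

$$P(x,\cdot)\;\ge\;\int_0^1 f_t(x)\,\nu_t(\cdot)\,dt\qquad\text{for all }x. \tag{4}$$

Theorem 6 will show that (2) is a special case. Define

$$R_t(x,\cdot)=P(x,\cdot)-\int_0^t f_u(x)\,\nu_u(\cdot)\,du,\qquad r_t(x)=R_t(x,\mathcal X)=1-\int_0^tf_u(x)\,du .$$

Then $R_t$ is a non-negative kernel and $r_t\ge1-t$. So for $t<1$ we have a Markov kernel

$$P_t(x,\cdot)=R_t(x,\cdot)/r_t(x).$$

## 3. Minorisation Bounds.

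We shall construct a large measure lying below both $\mu P^n$ and $\Pi$. The difficulty is that $P_t$ need not preserve $\Pi$. It does preserve a nearby measure, and this takes the place of monotonicity.

**Lemma 1.** *If $\lambda$ is a measure with $\lambda\le\Pi$, then $\lambda P_t^j\le r_t\Pi/(1-t)$ for all $j\ge0$ and $t<1$.*

**Proof.** Since $\Pi P=\Pi$ and $a_u\nu_u=f_u\Pi$,

$$(r_t\Pi)P_t=\Pi R_t=\Pi-\int_0^tf_u\Pi\,du=r_t\Pi .$$

Now apply $P_t^j$ to the inequality $\lambda\le\Pi\le r_t\Pi/(1-t)$. ∎

The next lemma uses a graded form of the splitting of Nummelin (1978). For the kernel (3), the identity in its proof amounts to the formula of Smith and Tierney (1996).

**Lemma 2.** *For every probability measure $\mu$ and every $n\ge1$,*

$$\mu P^n\;\ge\;\sum_{k=1}^n\int_0^1(1-t)^{n-1}\,\mu P_t^{k-1}(f_t)\;\nu_tP_t^{n-k}\,dt .$$

**Proof.** Let $K_u(x,\cdot)=f_u(x)\nu_u(\cdot)$, and call $u$ the label of $K_u$. Then

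$$P=R_1+\int_0^1K_u\,du,\qquad R_t=R_1+\int_t^1K_u\,du.$$

Expand $P^n$ using the first equation. Every term other than $R_1^n$ is an integral over one or more labels, and ties between labels have Lebesgue measure zero. Group the contributions by the position $k$ and the value $t$ of the smallest label. Each other position holds either $R_1$ or some $K_u$ with $u>t$, so it contributes $R_t$ in total. Hence

$$P^n=R_1^n+\sum_{k=1}^n\int_0^1R_t^{k-1}K_tR_t^{n-k}\,dt .$$

Discard $R_1^n$ and use $R_t\ge(1-t)P_t$. ∎

**Lemma 3.** *For every $n\ge1$,*

$$\Pi\;\ge\;\sum_{k=1}^n\int_0^1(1-t)^{n-1}\,a_t\;\nu_tP_t^{n-k}\,dt .$$

**Proof.** We have $a_t\nu_t=f_t\Pi\le\Pi$. Leave the term $k=n$ as it is, and apply Lemma 1 to the other $n-1$ terms. The right side then has density at $y$ at most

$$\int_0^1\Big[(1-t)^{n-1}f_t(y)+(n-1)(1-t)^{n-2}r_t(y)\Big]dt
=-\int_0^1\frac{d}{dt}\Big[(1-t)^{n-1}r_t(y)\Big]dt .$$

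This is at most $r_0(y)=1$. ∎

**Theorem 4.** *Suppose that $\Pi P=\Pi$ and that (4) holds. Then for every probability measure $\mu$ and every $n\ge1$,*

$$\|\mu P^n-\Pi\|\;\le\;\sum_{j=0}^{n-1}\int_0^1(1-t)^{n-1}\Big(1-\min\big(a_t,\ \mu P_t^j(f_t)\big)\Big)\,dt . \tag{5}$$

**Proof.** By Lemmas 2 and 3, the measure

$$\zeta=\sum_{k=1}^n\int_0^1(1-t)^{n-1}\min\big(a_t,\ \mu P_t^{k-1}(f_t)\big)\;\nu_tP_t^{n-k}\,dt$$

lies below both $\mu P^n$ and $\Pi$. Hence $\|\mu P^n-\Pi\|\le1-\zeta(\mathcal X)$. This is (5), because each $\nu_tP_t^{n-k}$ has mass one and $n\int_0^1(1-t)^{n-1}dt=1$. ∎

The kernels $P_t$ can now be eliminated. Let

$$B_n=\int_0^1n(1-t)^{n-1}(1-a_t)\,dt .$$

**Corollary 5.** *Under the hypotheses of Theorem 4, the following hold for every $n\ge1$.*

*(a) There is a function $e_n\ge0$ with $\Pi(e_n)\le(1+\frac1n)B_n$ such that $\|P^n(x,\cdot)-\Pi\|\le B_n+e_n(x)$ for all $x$.*

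*(b) If $\mu\le M\Pi+\xi$, where $M\ge1$ and $\xi$ is a non-negative measure, then*

$$\|\mu P^n-\Pi\|\le M\Big(1+\frac1n\Big)B_n+\xi(\mathcal X).$$

**Proof.** Write $\bar f_t=1-f_t$. Put $d_{t,0}=\Pi(\bar f_t)$, and $d_{t,j}=\Pi(\bar f_tr_t)/(1-t)$ for $j\ge1$. By Lemma 1, both $1-a_t$ and $\Pi P_t^j(\bar f_t)$ are at most $d_{t,j}$. Since $r_t=1-t+\int_0^t\bar f_u\,du$,

$$\begin{aligned}
\sum_{j=0}^{n-1}\int_0^1(1-t)^{n-1}d_{t,j}\,dt
&=B_n+\int_0^1\!\int_u^1(n-1)(1-t)^{n-2}\,\Pi(\bar f_u\bar f_t)\,dt\,du\\
&\le B_n+\int_0^1(1-u)^{n-1}\Pi(\bar f_u)\,du\\
&=\Big(1+\frac1n\Big)B_n .
\end{aligned}$$

The last factor in (5) equals $\max(1-a_t,\ \mu P_t^j(\bar f_t))$. For (a), bound this maximum by the sum of its two arguments, and take

$$e_n=\sum_{j=0}^{n-1}\int_0^1(1-t)^{n-1}P_t^j\bar f_t\,dt.$$

For (b), bound the maximum by $Md_{t,j}+\xi(\mathcal X)$. ∎

**Theorem 6.** *Suppose that $\Pi P=\Pi$ and that (2) holds, and let $m(x)=\mathbf E[\min(s(x),s(Z))]$ with $Z\sim\Pi$. Then (4) holds with $f_t=\mathbf 1_{\{m>t\}}$, and*

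$$B_n=\mathbf E\big[(1-m(Z))^n\big].$$

*Moreover, for every $n\ge1$:*

*(a) If $\mu\le M\Pi$, then $\|\mu P^n-\Pi\|\le M(1+\frac1n)B_n$.*

*(b) If $P(x,\cdot)=\rho\,\delta_x+(1-\rho)\mu$ for some $\rho\in[0,1)$ and some probability measure $\mu\le M\Pi$, then $\|P^{n+k}(x,\cdot)-\Pi\|\le\rho^k+M(1+\frac1n)B_n$ for all $k\ge1$.*

*(c) If $P$ is the independence sampler (3) and $\mu=\delta_x$, then (5) is exactly (1).*

**Proof.** Let $G(u)=\int_0^u\Pi(s>v)\,dv$, so that $m=G(s)$. Let $s^*\le\infty$ be the essential supremum of $s$. Integrating (2) shows that $m\le1$, and so $G(s^*)\le1$. For $t\ge G(s^*)$ we have $f_t\equiv0$.

The function $G$ is strictly increasing on $[0,s^*)$. For $t=G(u)$ with $u<s^*$, we therefore have $f_t=\mathbf 1_{\{s>u\}}$ and $dt=a_t\,du$. Hence

$$\int_0^1f_t(x)\,\nu_t(dy)\,dt=\int_0^{s^*}\mathbf 1_{\{s(x)>u\}}\mathbf 1_{\{s(y)>u\}}\,du\ \Pi(dy)=\min(s(x),s(y))\,\Pi(dy).$$

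This proves (4). Any random variable $Y$ with values in $[0,1]$ satisfies

$$\int_0^1n(1-t)^{n-1}\,\mathbf P[Y\le t]\,dt=\mathbf E[(1-Y)^n], \tag{6}$$

and taking $Y=m(Z)$ gives the formula for $B_n$.

Part (a) now follows from Corollary 5(b). So does part (b), since $P^k(x,\cdot)\le\rho^k\delta_x+(1-\rho^k)M\Pi$ by induction on $k$.

For (c), we have $R_t(x,\cdot)=(1-m(x))\delta_x+\int_t^1f_u(x)\nu_u\,du$. So $P_t$ never leaves $\{m>t\}$, and it fixes each point outside that set. Thus $P_t^jf_t=f_t$, and the last factor in (5) is

$$1-a_tf_t(x)=\mathbf P[\min(m(x),m(Z))\le t].$$

Now apply (6). ∎

**Remark.** Suppose $\Pi$ is non-atomic and the chain makes no moves beyond those required by (2). Then $\|P^n(x,\cdot)-\Pi\|\ge(1-m(x))^n$, whose $\Pi$-average is $B_n$. So Corollary 5(a), averaged over $x\sim\Pi$, is within a factor $2+\frac1n$ of the best possible bound, for every $n$ and every admissible $s$.

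**Remark.** The measures $\nu_t$ in (4) cannot be replaced by arbitrary probability measures. Consider the chain on $\{0,1,2,\dots\}$ which moves from $k$ to $k+1$ with probability $e^{\sqrt k-\sqrt{k+1}}$, and otherwise to $0$. It has $\Pi\{k\}\propto e^{-\sqrt k}$. It satisfies (4) with $f_t(k)=\mathbf 1_{\{P(k,0)>t\}}$ if $\nu_t$ is replaced by $\delta_0$. Writing $y_k=\sqrt{k+1}$, and using $0.9y+n/(2y)\ge1.3\sqrt n$, we get

$$B_n\le C\sum_ke^{-y_k-n/(2y_k)}=O(e^{-1.3\sqrt n}).$$

But $\|P^n(0,\cdot)-\Pi\|\ge\Pi\{n+1\}$, which has order $e^{-\sqrt n}$. So Corollary 5(b) fails by an unbounded factor.

**Remark.** On $\mathbf R^d$, suppose $P(x,dy)\ge p(x,y)\Pi(dy)$ with $p$ continuous and positive. Then (2) holds with $s(x)=\min\{p(y,z):|y|,|z|\le|x|\}>0$, and $B_n\to0$. This covers every Metropolis–Hastings algorithm with continuous positive target and proposal densities. For purely local proposals, however, the resulting bound may be very conservative.

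## 4. Exact Asymptotics.

We turn to matching lower bounds, in a setting which also suits local proposals. In this section we do not assume (2) or (4). Instead, $P$ is reversible and

$$P(x,\cdot)=\rho(x)\,\delta_x+\alpha(x)\,J(x,\cdot),\qquad \alpha=1-\rho\in(0,1],$$

for a Markov kernel $J$. For a Metropolis–Hastings chain, $\alpha$ is the acceptance probability. Let $H_n=\mathbf E[\rho(Z)^n]$. Let $L(x)\le\infty$ be such that $J(x,\cdot)\le L(x)\Pi$ whenever $L(x)$ is finite.

We assume that there is a function $\psi$, with $0<\psi\le\alpha$ almost everywhere, for which the following hold. Here $F(\delta)=\Pi(\psi\le\delta)$ and $F_n=F(1/n)$.

**(A1)** For every bounded $u$, $\ \min_{c\in\mathbf R}\Pi\big(\psi\,(u-c)^2\big)\le\|u\|_2^2-\|Pu\|_2^2$.

**(A2)** There is $C<\infty$ with $0<F(2\delta)\le CF(\delta)$ for all $\delta>0$, and $\liminf_nH_n/F_n>0$.

**(A3)** $\lim_{\ell\to\infty}\limsup_{\delta\to0}\Pi(\psi\le\delta,\ L>\ell)/F(\delta)=0$.

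Note that $F(\delta)\to0$ as $\delta\to0$. Also, with $\beta=\log_2C$, (A2) gives

$$F(K\delta)\le CK^\beta F(\delta)\quad(K\ge1),\qquad\text{and hence}\qquad F_n\ge C^{-1}n^{-\beta}. \tag{7}$$

**Lemma 7.** *Under these assumptions, $H_n=O(F_n)$. Moreover,*

$$\|P^nf\|_2^2=O(F_n),\qquad\|P^nf-\rho^nf\|_2^2=o(F_n),$$

*uniformly over functions $f$ with $|f|\le1$ and $\Pi(f)=0$.*

**Proof.** Fix $K\ge1$ and let $D=\{\psi>K/n\}$. Since $\rho\le e^{-\psi}$, (7) gives

$$\int_D\rho^n\,d\Pi\le\sum_{i\ge0}e^{-2^iK}F(2^{i+1}K/n)\le\epsilon_KF_n, \tag{8}$$

where $\epsilon_K$ is finite and tends to $0$ as $K\to\infty$. Taking $K=1$ shows that $H_n=O(F_n)$.

The next step is the usual weak Poincaré argument (Röckner and Wang, 2001; Andrieu et al., 2022). Let $u_n=P^nf$ and $V_n=\|u_n\|_2^2\le1$. Let $c_n\in[-1,1]$ be the minimiser in (A1) for $u_n$. For $0<\delta\le1$,

$$V_n\le\|u_n-c_n\|_2^2\le\delta^{-1}(V_n-V_{n+1})+4F(\delta).$$

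Thus $V_{n+1}\le(1-\delta)V_n+4\delta F(\delta)$, and iterating gives $V_{2n}\le e^{-\delta n}V_n+4F(\delta)$. With $\delta=\log(2C)/n$, this yields

$$V_{2n}/F_{2n}\le\tfrac12V_n/F_n+C'$$

for large $n$. So $V_n/F_n$ is bounded along the powers of two. As $V_n$ is non-increasing, $V_n\le C_1F_n$ for all $n\ge1$, with $C_1$ independent of $f$.

By reversibility and the spectral theorem, $V_n-V_{n+1}$ is a positive mixture of the sequences $\lambda^{2n}(1-\lambda^2)$ with $|\lambda|\le1$. It is therefore non-increasing, and

$$V_n-V_{n+1}\le2V_{\lceil n/2\rceil}/n\le C_2F_n/n .$$

We now estimate $u_n-\rho^nf$ on $D$. Since $\Pi(u_n)=0$, we have $|\int_Du_n\,d\Pi|\le F(K/n)$. So by (A1), for large $n$,

$$\int_Du_n^2\,d\Pi\le\int_D(u_n-c_n)^2d\Pi+\frac{(\int_Du_n\,d\Pi)^2}{\Pi(D)}\le\frac{C_2F_n}{K}+\frac{F(K/n)^2}{1-F(K/n)} .$$

The last term is $o(F_n)$ by (7). Together with (8), this gives

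$$\int_D(u_n-\rho^nf)^2d\Pi\le\big(2C_2/K+2\epsilon_K+o(1)\big)F_n . \tag{9}$$

Outside $D$, we iterate $u_{j+1}=\rho u_j+\alpha Ju_j$ to get

$$u_n-\rho^nf=\sum_{j=0}^{n-1}\alpha\rho^{n-1-j}\,Ju_j .$$

The weights sum to at most one, and $\alpha\rho^i\le1/(i+1)$. On $\{L\le\ell\}$ we have $|Ju_j|\le\min(1,\ell\sqrt{V_j})$. Splitting the sum at $N=\lfloor\sqrt n\rfloor$ shows that, on this set,

$$|u_n-\rho^nf|\le\frac N{n-N}+\ell\sqrt{C_1F_N}\longrightarrow0 .$$

Therefore

$$\int_{D^c}(u_n-\rho^nf)^2d\Pi\le o(1)\,F(K/n)+4\,\Pi(\psi\le K/n,\ L>\ell). \tag{10}$$

Add (9) and (10), and divide by $F_n$. Let $n\to\infty$, then $\ell\to\infty$ using (7) and (A3), and finally $K\to\infty$. ∎

**Theorem 8.** *Let $P$ be reversible and satisfy (A1)–(A3).*

*(a) If $\mu=h\Pi$ is a probability measure with $h$ bounded, then uniformly in $A$,*

$$\mu P^n(A)-\Pi(A)=\int\rho^n\,(h-1)\,(\mathbf 1_A-\Pi(A))\,d\Pi+o(H_n).$$

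*(b) Let $\Delta_n=(H_n-\rho^n)\Pi$. For $\Pi$-almost every $x$ with $L(x)<\infty$, we have $\|P^n(x,\cdot)-\Pi-\Delta_n\|=o(H_n)$, and*

$$\lim_{n\to\infty}\frac{\|P^n(x,\cdot)-\Pi\|}{\mathbf E[(1-\alpha(Z))^n]}=1 .$$

**Proof.** By (A2) and Lemma 7, $H_n$ and $F_n$ have the same order. Let $f=\mathbf 1_A-\Pi(A)$ and $g=(h-1)/\sup h$, and write $n=i+j$ with $i=\lfloor n/2\rfloor$. Reversibility, Lemma 7 and the Cauchy–Schwarz inequality give

$$\langle g,P^nf\rangle=\langle P^ig,P^jf\rangle=\langle\rho^ig,\rho^jf\rangle+o(F_n).$$

This proves (a).

For (b), stationarity gives $\Pi(\alpha\,J\rho^n)=H_n-H_{n+1}$. This sequence is non-increasing, so as before it is $O(F_n/n)$. Hence $\sum_iJ\rho^{2^i}(x)/F_{2^i}<\infty$ for almost every $x$. By monotonicity in $n$ and (7), $J\rho^n(x)=o(F_n)$ for such $x$.

Fix such an $x$ with $L(x)<\infty$, and let $\mu=J(x,\cdot)$. Part (a) then says that $\|\mu P^n-\Pi-\Delta_n\|=o(F_n)$. For fixed $k$ we also have $\|\Delta_{n-k}-\Delta_n\|\le H_{n-k}-H_n=o(F_n)$. Thus

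$$E_{n,k}:=\|\mu P^{n-k}-\Pi-\Delta_n\|/F_n\longrightarrow0\qquad(n\to\infty).$$

By (7), there is $C_x<\infty$ with $E_{n,k}\le C_x(k+1)^\beta$ for all $1\le k\le n$. Conditioning on the first acceptance gives

$$P^n(x,\cdot)=\rho(x)^n\delta_x+\sum_{k=1}^n\alpha(x)\rho(x)^{k-1}\mu P^{n-k}.$$

Since $\rho(x)^n=o(F_n)$, dominated convergence in $k$ proves the first claim of (b).

Finally, $\|\Delta_n\|/H_n=\mathbf E[(1-\rho(Z)^n/H_n)^+]$. This tends to $1$, because $\rho^n/H_n\to0$ pointwise. ∎

## 5. Example #1: Exponential Distributions.

Let $\pi(x)=e^{-x}$ and $q(x)=ke^{-kx}$ on $[0,\infty)$, with $k>1$, as in the first example of Roberts and Rosenthal (2011). Fix $0<\eta\le1$, and consider all $\Pi$-stationary chains satisfying (2) with $s=\eta q/\pi$.

This family contains every Metropolis–Hastings chain whose proposal density satisfies $q(x,y)\ge\eta\,q(y)$. It also contains every chain which makes an independence step with probability $\eta$, and otherwise makes some fixed $\Pi$-preserving update. That update may be non-reversible or deterministic.

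The variable $z=e^{-x}$ is uniform under $\Pi$, and

$$m(x)=\eta\big(kz^{k-1}-(k-1)z^k\big)\ge\eta z^{k-1}.$$

Start from the distribution $Q$ with density $q$, which satisfies $Q\le k\Pi$. For every chain in the family, Theorem 6 gives

$$\|QP^n-\Pi\|\le k\Big(1+\frac1n\Big)\int_0^\infty e^{-n\eta z^{k-1}}dz=k\Big(1+\frac1n\Big)\Gamma\Big(\frac k{k-1}\Big)(\eta n)^{-1/(k-1)}.$$

For $k=2$ and $\eta=1/2$ we can be more precise. Here $1-m=\frac12(1+(1-z)^2)$, so $B_n=\mathbf E[1/(2N+1)]$ with $N\sim\text{Binomial}(n,1/2)$. Hence

$$B_n\le\mathbf E\Big[\frac1{2(N+1)}+\frac1{(N+1)(N+2)}\Big]\le\frac1{n+1}+\frac4{(n+1)(n+2)},$$

and so

$$\|QP^n-\Pi\|\le\frac2n+\frac8{n(n+2)} . \tag{11}$$

| $n$ | bound (11), rounded up |
|---|---|
| 10 | 0.2667 |
| 100 | 0.02079 |
| 204 | 0.009995 |
| 1,000 | 0.002008 |

Thus every chain in this family converges from $Q$ within 204 iterations.

For a lower bound, take the chain which makes an independence step with probability $1/2$ and otherwise stays put. Counting proposals, as in Theorem 8 of Roberts and Rosenthal (2011), gives $\mathbf P[X_n>y]\le(1+n/2)e^{-2y}$. Choosing $e^{-y}=1/(n+2)$ shows that the distance to $\Pi$ is at least $1/(2n+4)$, which exceeds $0.01$ at $n=47$. So the worst convergence time in the family lies between 47 and 204.

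## 6. Example #2: Pseudo-Marginal Algorithms.

Let $\pi$ be a positive target density on $\mathbf R^d$, and let $q(\theta,\theta')$ be a proposal density. A pseudo-marginal algorithm (Andrieu and Roberts, 2009) replaces $\pi(\theta)$ in the acceptance ratio by $\pi(\theta)v$. The noise $v>0$ is drawn with each proposal, from a distribution $N_\theta$ with mean one. The chain has states $x=(\theta,v)$, and is reversible with respect to

$$\Pi(d\theta,dv)=\pi(\theta)\,d\theta\ v\,N_\theta(dv).$$

Its accepted moves have the following density relative to $\Pi$:

$$p(x,x')=\min\Big(\frac{q(\theta,\theta')}{\pi(\theta')v'},\ \frac{q(\theta',\theta)}{\pi(\theta)v}\Big). \tag{12}$$

Suppose that $q(\theta,\theta')\ge\eta\,\pi(\theta')$ for some $\eta>0$. Then (2) holds with $s=\eta/v$, whatever the noise distributions are, and Theorem 6 applies.

For instance, let $\log v\sim N(-\tau^2/2,\tau^2)$ under every $N_\theta$. Under $\Pi$ we then have $\log v=\tau^2/2+\tau Y$ with $Y$ standard normal. With $\Phi$ the standard normal distribution function,

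$$m=\eta\int\min(1,v'/v)\,N_\theta(dv')=\eta\big[\Phi(-Y-\tau)+e^{-\tau Y-\tau^2/2}\Phi(Y)\big].$$

So for $\mu\le M\Pi$ and every $n\ge1$,

$$\|\mu P^n-\Pi\|\le M\Big(1+\frac1n\Big)\,\mathbf E\Big[\Big(1-\eta\,\Phi(-Y-\tau)-\eta\,e^{-\tau Y-\tau^2/2}\Phi(Y)\Big)^n\Big].$$

This is a one-dimensional integral, and $d$ enters the bound only through $\eta$, $\tau$ and $M$.

## 7. Example #3: Pseudo-Marginal Random Walks.

Keep the setting of Section 6, but drop the condition $q\ge\eta\pi$. Let $q(\theta,\theta')=\varphi(\theta'-\theta)$, where $\varphi$ is the $N(0,\sigma^2I)$ density, and put

$$\Lambda(\theta,\theta')=\varphi(\theta'-\theta)\min(\pi(\theta),\pi(\theta')).$$

We assume that the noiseless algorithm has a spectral gap $\lambda>0$, meaning that

$$\tfrac12\iint\Lambda(\theta,\theta')\,(g(\theta)-g(\theta'))^2\,d\theta\,d\theta'\ge\lambda\operatorname{Var}_\pi(g)\qquad\text{for all bounded }g. \tag{13}$$

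Let $T_\theta(v)=\int_{[v,\infty)}v'N_\theta(dv')$. We also assume that for some $\kappa>0$,

$$\sup_{\theta,v}v^\kappa T_\theta(v)<\infty,\qquad\lim_{v\to\infty}v^\kappa T_\theta(v)=c(\theta),\qquad\int c\,\pi\,d\theta>0 . \tag{14}$$

**Proposition 9.** *Assume (13) and (14), and let*

$$b(\theta)=\Gamma(1+\kappa)\,c(\theta)\Big(\frac{\pi(\theta)}{(\pi*\varphi)(\theta)}\Big)^{\kappa},\qquad\bar b=\int b\,\pi\,d\theta .$$

*Then $0<\bar b<\infty$. For $\Pi$-almost every initial state $x$, the chain $(\theta_n,v_n)$ satisfies*

$$n^\kappa\|P^n(x,\cdot)-\Pi\|\to\bar b,\qquad n^\kappa\|\mathcal L(\theta_n)-\pi\|\to\tfrac12\int|b-\bar b|\,\pi\,d\theta .$$

**Proof.** We verify (A1)–(A3). Applying (13) to indicators of sets of small probability shows that $\int\Lambda(\theta,\theta')\,d\theta'\ge\lambda\pi(\theta)$ almost everywhere.

By (14), there is $v_0\ge1$ with $T_\theta(v_0)\le1/2$ for all $\theta$. So $z(\theta)=\int\min(1,v)N_\theta(dv)$ lies between $z_0=1/(2v_0)$ and $1$.

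Relative to $d\theta\,N_\theta(dv)\,d\theta'N_{\theta'}(dv')$, the measure $\Pi(dx)\,p(x,x')\,\Pi(dx')$ has density

$$\varphi(\theta'-\theta)\min(\pi(\theta)v,\pi(\theta')v')\;\ge\;\Lambda(\theta,\theta')\min(1,v)\min(1,v'). \tag{15}$$

Comparisons of this kind appear in Andrieu and Vihola (2015). Integrating (15) over $x'$ gives $\alpha\ge\lambda z_0\min(1,1/v)$ almost everywhere. We take

$$\psi=\lambda z_0^2\min(1,1/v).$$

For (A1), let $g(\theta)$ and $S(\theta)$ be the mean and variance of $u(\theta,\cdot)$ under the probability measure $\min(1,v)N_\theta(dv)/z(\theta)$. Let $\bar g=\int g\pi\,d\theta$. By (15) and (13),

$$\begin{aligned}
\langle u,(I-P)u\rangle&\ge\frac{z_0^2}2\iint\Lambda(\theta,\theta')\big[(g(\theta)-g(\theta'))^2+S(\theta)+S(\theta')\big]\,d\theta\,d\theta'\\
&\ge\lambda z_0^2\int\big[(g-\bar g)^2+S\big]\pi\,d\theta\\
&\ge\Pi\big(\psi\,(u-\bar g)^2\big).
\end{aligned}$$

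The left side of (15) is a product of two positive semi-definite kernels, so $P$ is a positive operator (as in Andrieu and Vihola, 2015, Proposition 16). Hence $\|u\|_2^2-\|Pu\|_2^2\ge\langle u,(I-P)u\rangle$, which proves (A1).

For small $\delta$ we have $F(\delta)=\int T_\theta(\lambda z_0^2/\delta)\,\pi\,d\theta$. By (14), $F(\delta)/\delta^\kappa$ has a positive finite limit, which gives the first part of (A2).

Next, $\alpha(\theta,v)$ is positive and non-increasing in $v$. By monotone convergence, as $v\to\infty$,

$$v\,\alpha(\theta,v)\to\gamma(\theta):=(\pi*\varphi)(\theta)/\pi(\theta).$$

So $t^{-\kappa}\,\Pi(\alpha\le t\mid\theta)\to c(\theta)\gamma(\theta)^{-\kappa}$ as $t\to0$. Since $\alpha\ge\psi$, (14) shows that this ratio is bounded uniformly in $t$ and almost every $\theta$. Now apply (6), together with

$$\int_0^1n(1-t)^{n-1}t^\kappa\,dt\sim\Gamma(1+\kappa)\,n^{-\kappa}.$$

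We obtain

$$n^\kappa\,\mathbf E[\rho(Z)^n\mid\theta]\to b(\theta)\quad\text{boundedly, for almost every }\theta. \tag{16}$$

Thus $n^\kappa H_n\to\bar b\in(0,\infty)$, which completes (A2).

By (12), we may take $L(x)=\varphi(0)/(\pi(\theta)v\alpha(x))$, which is finite everywhere. On $\{v\ge1\}$ it is almost everywhere at most $\varphi(0)/(\lambda z_0\pi(\theta))$. So there are constants $C_3$ and $C_4$ such that, for small $\delta$,

$$\Pi(\psi\le\delta,\ L>\ell)\le C_3\,\delta^\kappa\int_{\{\pi<C_4/\ell\}}\pi\,d\theta .$$

The integral tends to zero as $\ell\to\infty$, which proves (A3).

Theorem 8(b) now gives the first limit. The second follows from Theorem 8(b) and (16), because the $\theta$-marginal of $\Delta_n$ has density $(H_n-\mathbf E[\rho(Z)^n\mid\theta])\,\pi(\theta)$. ∎

For example, let $\pi$ be the $N(0,I_d)$ density. The noiseless chain is then geometrically ergodic (Roberts and Tweedie, 1996). A geometrically ergodic reversible chain has a spectral gap (Roberts and Rosenthal, 1997), so (13) holds. If $c$ is constant, a Gaussian integral gives

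$$\bar b=c\,\Gamma(1+\kappa)\left(\frac{(1+\sigma^2)^{1+\kappa}}{1+(1+\kappa)\sigma^2}\right)^{d/2}.$$

Take $d=\sigma=1$, and Pareto noise with $N_\theta((v,\infty))=(2v)^{-2}$ for $v\ge1/2$. Then $\kappa=1$ and $c=1/2$. So from almost every state, the distance to stationarity is asymptotic to $1/(\sqrt3\,n)$.

## 8. Discussion.

The bound (1) of Roberts and Rosenthal (2011) is one case of an inequality (Theorem 4) which needs only stationarity and the minorisation (4). The main consequences of our analysis are these:

- One integral controls every $\Pi$-stationary chain that dominates a given independence sampler. From a start $\mu\le M\Pi$, the extra moves cause no loss in the time scale of the bound, and the integral is multiplied only by $M(1+1/n)$.
- These bounds require no monotonicity, reversibility or drift function. They do require the minorising measures in (4) to be matched to the functions $f_t$.
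- For reversible chains satisfying (A1)–(A3), the same integral, computed with the true acceptance probability, is the asymptotic error itself.
- For pseudo-marginal random walks satisfying (13) and (14), this shows exactly how the leading error depends on the target, the proposal and the noise.

Two limitations remain. Like (1), our bounds involve an expectation under $\Pi$, which may be hard to evaluate. Also, Theorem 8 is only asymptotic, and it excludes rates faster than polynomial. It would be useful to have an explicit finite-$n$ version of it for local proposals.
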